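# Closed-Loop Limits of Multi-Task Imitation Learning for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a pre-trained representation can reduce the closed-loop error of imitation learning in linear systems. With $n_x$ states and a $k$-dimensional representation, parameter counting suggests a gain of $n_x/k$. We show that for $N$ samples from sufficiently long demonstrations, the minimax squared tracking error, relative to the expert's state energy, is $\Theta\big(\frac{n_x}{(1-\rho)N}\big)$ with no source data and $\Theta\big(\frac1N\min\{kJ,\frac{n_x}{1-\rho}\}\big)$ with a perfect representation. Here $\rho$ bounds the spectral radius of the expert's closed loop $A_{\mathsf{cl}}$, and $J$ bounds $\sum_t\|A_{\mathsf{cl}}^t\|$. Non-normal dynamics can therefore erase the gain. If only $\rho$ is constrained, a perfect one-dimensional representation and an exact plant model together improve on plain least squares by a factor of at most $3+o(1)$. This factor tends to one as $k$ grows.

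**Keywords:** Imitation learning, representation learning, minimax lower bounds, non-normal systems

## 1 Introduction

Multi-task imitation learning (IL) uses demonstrations of related tasks to learn a representation, and then fits a small number of weights on the task of interest. For linear systems with $n_u$ inputs, Zhang et al. (2022) analyze this method in two steps. They first bound the excess risk, which is the one-step prediction error along expert trajectories. With ample source data, the bound scales as $kn_u/N$, against $n_xn_u/N$ for direct IL. They then convert excess risk into closed-loop tracking error, losing a factor $\mathcal J(A_{\mathsf{cl}})^2\|B\|^2$, where $\mathcal J(M)=\sum_{t\ge0}\|M^t\|$.

The conversion applies to both methods, so one might conclude that the gain $n_x/k$ carries over to the closed loop. That reasoning compares two upper bounds. We show that on the same system, the conversion can be tight for the pre-trained learner and loose by a factor $n_x$ for the direct one.

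**Theorem 1.1 (main result, informal).** *Consider experts whose closed loop has spectral radius at most $\rho$ and satisfies $\mathcal J(A_{\mathsf{cl}})\le J$. Given enough data from long demonstrations, the best worst-case relative tracking error has order*
$$
\frac{n_x/(1-\rho)}{N}\quad\text{without source data},\qquad
\frac{\min\{kJ,\ n_x/(1-\rho)\}}{N}\quad\text{with a perfect representation}.
$$

The gain from pre-training is thus of order
$$
\max\Big\{1,\ \frac{n_x}{k}\cdot\frac1{J(1-\rho)}\Big\}.
$$
The product $\mathcal J(M)(1-\rho(M))$ is always at least one, and equals one for normal matrices. Parameter counting is correct when this product is bounded, and the gain disappears once it reaches $n_x/k$.

The reason is that a closed loop amplifies input errors only at certain frequencies. Direct IL makes errors in all $n_x$ state directions, but the closed-loop poles limit how much of that error can fall at any one frequency. A single feature can come within a constant of this limit. Removing the other features then removes errors that the system would have filtered out anyway.

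Our contributions are as follows:

- We bound the relative tracking error of direct least squares using only the closed-loop eigenvalues, with leading constant one (§3.1).
- We give a direct learner that attains this rate with a burn-in nearly linear in $n_x$ (§3.1).
- We prove matching lower bounds for all learners, including those that know the representation and the plant and may use nonlinear, history-dependent policies (§3.2 and §4).

### 1.1 Related Work

**Multi-task representation learning:** Du et al. (2020) and Tripuraneni et al. (2021) give guarantees for shared linear representations, which Zhang et al. (2022) extend to linear IL. Later work supplies efficient algorithms and nonlinear extensions for dependent data (Zhang et al., 2024a,b), and sharp rates for estimating the shared subspace (Cai et al., 2026). These refinements concern prediction or subspace error. Our lower bounds hold when the subspace is known exactly, so better pre-training cannot circumvent them.

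**Closed-loop guarantees for imitation:** The conversion in Zhang et al. (2022) builds on Pfrommer et al. (2022), and is shown there to be tight for a scalar system with a fixed gain error. Simchowitz et al. (2025) prove exponential error compounding for nonlinear systems, and Zhang et al. (2025) give remedies. Zhang et al. (2026) observe that closed-loop performance in linear IL depends on the direction of the policy error as well as its size. Lee et al. (2026) use the van Trees inequality, as we do, to obtain lower bounds for learning LQG controllers. We know of no earlier minimax comparison of direct and pre-trained IL in closed loop.

**Variance of identified models:** The closest precedent for our mechanism is in system identification. Xie and Ljung (2001) and Ninness and Hjalmarsson (2004) express the asymptotic variance of frequency response estimates as a sum of Poisson kernels over poles. Lemma 3.1 is a state-space form of that identity. It is also known that extra parameters can be cheap when the excitation matches the application (Hjalmarsson, 2009). We add finite-sample closed-loop bounds that are uniform over system realizations, and lower bounds that match them.

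## 2 Problem Formulation

### 2.1 System and Data Assumptions

We use the model of Zhang et al. (2022). The plant and the target expert are
$$
x[t+1]=Ax[t]+Bu[t]+w[t],\qquad u[t]=Kx[t]+z[t],\qquad K=F_\star\Phi_\star .
$$
The noises $w[t]\sim\mathcal N(0,\Sigma_w)$ and $z[t]\sim\mathcal N(0,\sigma_z^2I)$ are white and independent, with $\Sigma_w\succ0$ and $\sigma_z>0$. The representation $\Phi_\star\in\mathbb R^{k\times n_x}$ has full row rank, and $2k\le n_x$. The closed loop $A_{\mathsf{cl}}=A+BK$ is stable, with stationary covariance $\Sigma_x$.

The target data are $N_2$ independent stationary trajectories, each with $T$ state-input pairs. We write $N=N_2T$ and assume $N\ge3$. Source experts share $(A,B,\Phi_\star)$ but have their own weights and process noise covariances.

### 2.2 Learners and Tracking Risk

A *direct* learner sees only the target data. An *informed* learner is also given $(A,B,\Sigma_w,\sigma_z,\Phi_\star)$, which models perfect pre-training. Either may return any causal policy, and any random seed counts as part of the training data.

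As in Zhang et al. (2022), we run the learned policy and the expert from the same fresh state $x[0]\sim\mathcal N(0,\Sigma_x)$, with the same fresh noises $z$ and $w$. Call the resulting states $\hat x[t]$ and $x_\star[t]$. The relative tracking error and the tracking risk are
$$
\mathcal E_t=\frac{\mathbb E\big[\|\hat x[t]-x_\star[t]\|^2\mid\text{training data}\big]}{\operatorname{tr}\Sigma_x},
\qquad
\mathrm{TR}=\sup_{t\ge1}\mathbb E\min\{\mathcal E_t,1\}.
$$
The normalization removes the units of the state. The truncation keeps rare unstable estimates from making the risk infinite.

Fix $(n_x,n_u,k)$, $\rho\in[0,1)$ and $J\le\infty$. Let $\mathcal C(\rho,J)$ contain all instances with $\rho(A_{\mathsf{cl}})\le\rho$ and $\mathcal J(A_{\mathsf{cl}})\le J$. Define
$$
\mathfrak M_{\mathrm{dir}}(\rho,J)=\inf_{\text{direct}}\ \sup_{\mathcal C(\rho,J)}\mathrm{TR},\qquad
\mathfrak M_{\mathrm{pre}}(\rho,J)=\inf_{\text{informed}}\ \sup_{\mathcal C(\rho,J)}\mathrm{TR},\qquad
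D=n_x\frac{1+\rho}{1-\rho}.
$$

### 2.3 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. An integral $\int f$ is the average of $f$ over $[0,2\pi]$. The letter $C$ denotes a sufficiently large universal constant, and $\lesssim,\gtrsim,\asymp$ hide only universal constants.

## 3 Minimax Tracking Error of Multi-Task Imitation Learning

Our bounds are governed by the following function of the closed-loop poles.

**Definition 3.1 (peak delay).** For a stable matrix $M$ with eigenvalues $\lambda_j$, counted with multiplicity, let
$$
\mathcal D(M)=\max_\omega\sum_j\frac{1-|\lambda_j|^2}{|e^{\mathrm i\omega}-\lambda_j|^2}.
$$

This is the peak group delay of the all-pass filter with these poles. We abbreviate $\mathcal D=\mathcal D(A_{\mathsf{cl}})$. On $\mathcal C(\rho,\infty)$ we have $n_x\le\mathcal D\le D$.

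Given a full-row-rank matrix $\Phi\in\mathbb R^{d\times n_x}$, put $\Psi=(\Phi\Sigma_x\Phi^\top)^{-1/2}\Phi$ and $y[t]=\Psi x[t]$. These whitened features have spectral density $S_\Phi(\omega)=\sum_{j\in\mathbb Z}\mathbb E\big[y[j]y[0]^\top\big]e^{-\mathrm ij\omega}$, with $\int S_\Phi=I_d$. Let $D_\Phi=\max_\omega\operatorname{tr}S_\Phi(\omega)$.

**Lemma 3.1 (sum rule).** *For every $\Phi$ and $\omega$,*
$$
\operatorname{tr}S_\Phi(\omega)\le\operatorname{tr}S_I(\omega)=\sum_j\frac{1-|\lambda_j(A_{\mathsf{cl}})|^2}{|e^{\mathrm i\omega}-\lambda_j(A_{\mathsf{cl}})|^2}.
$$
*In particular, $d\le D_\Phi\le\mathcal D$.*

### 3.1 Upper Bounds: Tracking Error from the Closed-Loop Poles

The first result covers both direct IL ($\Phi=I$) and fine-tuning on a perfect representation ($\Phi=\Phi_\star$). It is proved in Appendix B.

**Theorem 3.1 (least squares tracking bound).** *Suppose $K=F\Phi$, where $\Phi\in\mathbb R^{d\times n_x}$ has full row rank. Let $\hat K=\hat F\Phi$ be the least squares fit of $u$ on $\Phi x$, and put*
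$$
V_\Phi=\min\{D_\Phi,\ 8d\,\mathcal J(A_{\mathsf{cl}})\}.
$$
*If $\varepsilon\in(0,1]$ and $N\ge C\varepsilon^{-2}(d+n_u)D_\Phi\log^2(N\mathcal D)$, then*
$$
\mathrm{TR}\le(1+\varepsilon)\frac{V_\Phi}{N}.
$$
*Moreover, with probability at least $1-N^{-2}$, the gain $\hat K$ is stabilizing and*
$$
\max_{1\le t\le T}\|\hat x[t]-x_\star[t]\|^2\lesssim\operatorname{tr}(\Sigma_x)\frac{V_\Phi\log^3(N\mathcal D)}{N}.
$$

For direct IL this gives $\mathrm{TR}\le(1+\varepsilon)\mathcal D/N$, with no factor $n_u$. Neither this bound nor its burn-in involves $\mathcal J(A_{\mathsf{cl}})$, $\|B\|$ or the conditioning of $\Sigma_x$. All three enter the guarantees of Zhang et al. (2022), and all three can be arbitrarily large while the eigenvalues stay fixed.

For $\Phi=I$ the burn-in is quadratic in $n_x$, which leaves open whether pre-training helps at smaller sample sizes. We address this with a second direct learner.

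Concatenate the trajectories, and let $L=\lceil\log N\rceil$ and $N_b=\lfloor N/(4L)\rfloor$. Take blocks $I_0,\dots,I_{L-1}$ of $N_b$ consecutive samples, discarding $N_b$ samples after each. Let $I_L$ contain all remaining samples. Starting from $\hat K_{-1}=0$, compute
$$
\hat K_j=\hat K_{j-1}+\Big(\frac1{|I_j|}\sum_{I_j}(u-\hat K_{j-1}x)x^\top\Big)\Big(\frac1{|I_0|}\sum_{I_0}xx^\top\Big)^{-1},\qquad j=0,\dots,L. \tag{1}
$$

**Theorem 3.2 (nearly linear burn-in).** *If $N\ge Cn_u\mathcal D\log^4N$, then $\hat K_L$ is stabilizing with probability at least $1-N^{-2}$, and $\mathrm{TR}\le5\mathcal D/N$.*

The proof is in Appendix C.

### 3.2 Lower Bounds: The Value of a Perfect Representation

Define
$$
c_k=\frac{\sqrt{3k+1}-1}{\sqrt{3k+1}+1},
$$
so that $c_1=1/3$ and $c_k=1-O(k^{-1/2})$.

**Theorem 3.3 (lower bounds for informed learners).** *For all $n_u,N_2,T$, all $2k\le n_x$ and all $\rho\in[0,1)$, the following hold.*

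*(a) With no constraint on $\mathcal J(A_{\mathsf{cl}})$,*
$$
\mathfrak M_{\mathrm{pre}}(\rho,\infty)\ge\max\Big\{\frac18,\ c_k-\frac{2k}{n_x}\Big\}\frac{D}{\big(\sqrt{N+2N_2D}+8\sqrt D\big)^2}.
$$

*(b) For $J\ge20$ and $V=\min\{kJ,D\}$,*
$$
\mathfrak M_{\mathrm{pre}}(\rho,J)\gtrsim\frac{V}{N+N_2V/k+kV}.
$$

*Both bounds persist when the learner also receives unlimited data from $H\ge k$ source tasks that satisfy the coverage and diversity conditions of Zhang et al. (2022). For learners that see the target data only through the pairs $(\Phi_\star x,u)$, both bounds hold with $N_2$ replaced by $1$ and $N$ unchanged.*

Suppose $n_x\gg k$, $T\gg D$, and $N$ is well past the burn-in of Theorem 3.1. Then
$$
(c_k-o(1))\frac DN\le\mathfrak M_{\mathrm{pre}}(\rho,\infty)\le\mathfrak M_{\mathrm{dir}}(\rho,\infty)\le(1+o(1))\frac DN.
$$
If $k\to\infty$, however slowly, direct least squares therefore attains the minimax risk of informed learners, including the leading constant. By Theorem 3.2, the two minimax risks agree up to a universal constant as soon as $T\ge D$ and $N\ge Cn_uD\log^4N$.

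Part (b) gives the formal version of Theorem 1.1.

**Corollary 3.1 (minimax rates).** *Suppose $J\ge\max\{20,1/(1-\rho)\}$, $T\ge\min\{J,D/k\}$ and $N\ge C(n_x+n_u)D\log^2N$. Then*
$$
\mathfrak M_{\mathrm{dir}}(\rho,J)\asymp\frac DN,\qquad
\mathfrak M_{\mathrm{pre}}(\rho,J)\asymp\frac{\min\{kJ,D\}}N .
$$

Both results are proved in Appendix D. The condition $J\ge1/(1-\rho)$ costs no generality: if it fails, lowering $\rho$ to $1-1/J$ leaves the class unchanged.

**Remark 3.1 (where the apparent gain comes from).** Take $k=n_u=1$ and $\rho=0$. The family used for part (b) can be chosen with $\sigma_z=1$, $\|B\|\asymp1$ and $\mathcal J(A_{\mathsf{cl}})\asymp\operatorname{tr}\Sigma_x\asymp n_x$. Up to logarithms, the two-step analysis bounds the unnormalized tracking error by $n_x^2/N$ after perfect pre-training, and by $n_x^3/N$ for direct IL. For $T\ge n_x$, part (b) shows that no learner improves the first bound. Theorem 3.1 lowers the second to $n_x^2/N$.

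**Remark 3.2 (trajectory length).** The terms involving $N_2$ account for the stationary initial states, which record some of the expert's earlier actions. A learner that knows the plant can read this record. The pairs $(\Phi_\star x,u)$ in our construction do not contain it, so the lower bounds for fine-tuning need no condition on $T$.

## 4 A Numerical Example

For $\rho=0$, the hard instance is a feedforward problem. Each of $k$ white disturbances passes through a delay line of length $q$, and the features are the normalized sums along these lines. The input passes through another delay line, of length $m$, whose normalized sum dominates the state norm. The expert plays an unknown linear combination of the features.

The features vary slowly, and the plant amplifies slow inputs. The remaining state directions vary quickly, so errors in their weights largely average out.

Appendix D shows that as $T\to\infty$, every informed learner has worst-case $N\cdot\mathrm{TR}$ at least $k\big(q-\frac{q^2-1}{3m}\big)$. Direct least squares has $N\cdot\mathrm{TR}$ at most $n_x$ in the same limit. The table evaluates these formulas for $n_x=100$.

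| $k$ | $(q,m)$ | Gain by parameter counting | Lower bound on $N\cdot\mathrm{TR}$ | Closed-loop gain is at most |
|---|---|---|---|---|
| 1 | (50, 50) | 100 | 33.34 | 3.00 |
| 5 | (15, 25) | 20 | 60.06 | 1.67 |
| 8 | (10, 20) | 12.5 | 66.80 | 1.50 |

## 5 Conclusion and Future Work

The worst-case closed-loop value of a representation is the parameter-counting gain $n_x/k$ divided by the non-normality factor $J(1-\rho)$, until no gain is left. A guarantee that pre-training improves tracking must therefore use more than the representation dimension and the spectral radius.

Three questions remain open. We have not found the exact leading constant for fixed $k$. Our upper bound for informed learners uses the exact representation, so it does not determine the best dependence on a finite source sample. Finally, we have not determined the minimax rate for many short trajectories, where initial states carry much of the information.

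---

**Additional notation.** Throughout the appendices,
$$
p=10\log(N\mathcal D),\qquad \tilde A=\Sigma_x^{-1/2}A_{\mathsf{cl}}\Sigma_x^{1/2},\qquad U=\Psi\Sigma_x^{1/2}.
$$
The Lyapunov equation gives $\|\tilde A\|\le1$, and $U$ has orthonormal rows. For a matrix function of frequency, $\|X\|_{\mathbb T}^2=\int\|X\|_F^2$.

## A Spectral Bounds and Standard Tools

We use three published facts.

**Fact A.1 (hypercontractivity; Janson, 1997, Chapter 5).** If $f$ is a polynomial of degree at most $j$ in jointly Gaussian variables, then $\|f\|_r\le(r-1)^{j/2}\|f\|_2$ for $r\ge2$. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.

**Fact A.2 (Tropp, 2015, Theorem 4.1.1).** Let $Z$ be an $n\times n$ matrix with centered jointly Gaussian entries, and let $v=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$. Then $\mathbb P(\|Z\|\ge s)\le2ne^{-s^2/(2v)}$. Hence $(\mathbb E\|Z\|^r)^{1/r}\lesssim\sqrt{rv}$ for $r\ge\max\{2,\log n\}$.

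**Fact A.3 (van Trees; Gill and Levit, 1995).** Consider a Gaussian linear model with scalar parameter $\theta$, known noise covariance, and an observed random design whose law does not depend on $\theta$. Suppose its Fisher information is at most $I$. If $\theta$ has density $\alpha^{-1}\cos^2(\pi\theta/(2\alpha))$ on $[-\alpha,\alpha]$, then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge(I+\pi^2/\alpha^2)^{-1}$.

For a real matrix $M$ with $\|M\|\le1$ and $\rho(M)<1$, define
$$
S^M(\omega)=I+\sum_{j\ge1}\big(M^je^{-\mathrm ij\omega}+(M^\top)^je^{\mathrm ij\omega}\big)
=(e^{\mathrm i\omega}I-M)^{-1}(I-MM^\top)(e^{\mathrm i\omega}I-M)^{-*}\succeq0. \tag{2}
$$
Summing the geometric series for each eigenvalue gives
$$
\operatorname{tr}S^M(\omega)=\sum_j\operatorname{Re}\frac{1+\lambda_je^{-\mathrm i\omega}}{1-\lambda_je^{-\mathrm i\omega}}=\sum_j\frac{1-|\lambda_j|^2}{|e^{\mathrm i\omega}-\lambda_j|^2}. \tag{3}
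$$

*Proof of Lemma 3.1.* The whitened state has autocovariance $\tilde A^j$ at lag $j\ge0$. Hence $S_I=S^{\tilde A}$, and (3) gives the equality. The inequality follows from $S_\Phi=US_IU^\top$. Finally, $\int\operatorname{tr}S_\Phi=d$. ∎

**Lemma A.1 (decay of contractions).** *If $\|M\|\le1$ and $\rho(M)<1$, then $\sum_{t\ge0}\|M^tv\|^2\le\mathcal D(M)\|v\|^2$ for all $v$. Consequently $\|M^{t_0}\|\le1/2$ for $t_0=\lfloor4\mathcal D(M)\rfloor$, and $\mathcal J(M)\le8\mathcal D(M)$.*

*Proof.* By (2) and (3), $0\preceq S^M\preceq\mathcal D(M)I$. Parseval's identity gives
$$
\sum_{t\ge0}\|M^tv\|^2\le\int\|S^Mv\|^2\le\mathcal D(M)\int v^*S^Mv=\mathcal D(M)\|v\|^2 .
$$
The summands are nonincreasing, so $\|M^t\|^2\le\mathcal D(M)/(t+1)$. Grouping the powers of $M$ into blocks of length $t_0$ gives $\mathcal J(M)\le2t_0$. ∎

Let the rows of $Y$ be the whitened features from one or more independent stationary segments. Then $\mathbb EYY^\top$ is block diagonal, with Toeplitz blocks whose symbol is $\operatorname{tr}S_\Phi$. Therefore
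$$
\|\mathbb EYY^\top\|\le D_\Phi. \tag{4}
$$

## B Bounding the Tracking Error

In place of the excess risk, we control the estimation error in each fixed direction. Write $\hat K=K+\sigma_z\Delta\Psi$, where $\Delta\in\mathbb R^{n_u\times d}$. For an event $\mathcal G$ determined by the training data and for $r\ge2$, let
$$
s_r=\sup_{a,b}\|a^*\Delta b\,\mathbf 1_{\mathcal G}\|_r,
$$
where $a$ and $b$ range over complex unit vectors. Minkowski's inequality, applied to the squared entries, shows that for deterministic matrices $X$ and $X'$,
$$
\big\|\,\|X\Delta X'\|_F\mathbf 1_{\mathcal G}\big\|_r\le s_r\|X\|_F\|X'\|_F. \tag{5}
$$

**Lemma B.1 (from directional error to tracking error).** *Let $\eta\in(0,1/2]$, and suppose $s_p\sqrt{n_uD_\Phi}\le\eta/e$. There is an event $\mathcal G'\subset\mathcal G$ with $\mathbb P(\mathcal G\setminus\mathcal G')\le N^{-3}$ on which $\hat K$ is stabilizing. Moreover, for all $t\ge1$ and $r\ge2$,*
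$$
\big\|\sqrt{\mathcal E_t}\,\mathbf 1_{\mathcal G'}\big\|_r\le\frac{s_r\sqrt{V_\Phi}}{1-\eta}.
$$

*Proof.* **A bound uniform in frequency.** Let $\Gamma(\omega)=(e^{\mathrm i\omega}I-\tilde A)^{-1}(I-\tilde A\tilde A^\top)^{1/2}$, so that $S_I=\Gamma\Gamma^*$. By Lemma A.1, its derivative satisfies
$$
\|\Gamma'\|_F\le\mathcal J(\tilde A)\|\Gamma\|_F\le8\mathcal D^{3/2}.
$$
Put $f=\|\Delta U\Gamma\|_F=\|\Delta S_\Phi^{1/2}\|_F$. Then $|f'|\le\|\Delta U\Gamma'\|_F$ almost everywhere, and
$$
\max f^p\le\int f^p+2\pi p\int f^{p-1}|f'|.
$$
Hölder's inequality, (5) and $D_\Phi\ge1$ give
$$
\mathbb E[\mathbf 1_{\mathcal G}\max f^p]\le(\eta/e)^p(1+16\pi p\mathcal D^{3/2}).
$$
Let $\mathcal G'=\mathcal G\cap\{\max f\le\eta\}$. By Markov's inequality, $\mathbb P(\mathcal G\setminus\mathcal G')\le e^{-p}(1+16\pi p\mathcal D^{3/2})\le N^{-3}$.

**Stability.** Let $G(\zeta)=\sigma_z(\zeta I-A_{\mathsf{cl}})^{-1}B=\sum_{j\ge1}g_j\zeta^{-j}$, where $g_j=\sigma_zA_{\mathsf{cl}}^{j-1}B$. On the unit circle, $GG^*$ is the contribution of $z$ to the spectral density of $x$. Hence
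$$
\Psi GG^*\Psi^\top\preceq S_\Phi,\qquad\sum_j\|g_j\|_F^2\le\operatorname{tr}\Sigma_x. \tag{6}
$$
On $\mathcal G'$ we thus have $\|\Delta\Psi G(\zeta)\|\le\eta$ for $|\zeta|=1$, and for $|\zeta|\ge1$ by the maximum principle. Stability follows from
$$
\det(\zeta I-A-B\hat K)=\det(\zeta I-A_{\mathsf{cl}})\det(I-\Delta\Psi G(\zeta)).
$$

**Tracking.** Let $\hat G=\sigma_z(\zeta I-A-B\hat K)^{-1}B$. Then $\hat G-G=G\Delta\Psi G(I-\Delta\Psi G)^{-1}$. By (6), on $\mathcal G'$,
$$
\|\hat G-G\|_{\mathbb T}\le(1-\eta)^{-1}\|G\Delta S_\Phi^{1/2}\|_{\mathbb T}.
$$
The error $e[t]=\hat x[t]-x_\star[t]$ satisfies $e[0]=0$ and
$$
e[t+1]=(A+B\hat K)e[t]+\sigma_zB\Delta\Psi x_\star[t].
$$
Let a subscript $t$ denote truncation of a power series to its first $t$ terms. Truncation does not increase $\|\cdot\|_{\mathbb T}$. Since $x_\star$ is stationary, on $\mathcal G'$ we obtain
$$
\sqrt{\mathcal E_t\operatorname{tr}\Sigma_x}=\|\hat G_t\Delta S_\Phi^{1/2}\|_{\mathbb T}
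\le\|G_t\Delta S_\Phi^{1/2}\|_{\mathbb T}+\frac\eta{1-\eta}\|G\Delta S_\Phi^{1/2}\|_{\mathbb T}.
$$
By (5) and Minkowski's inequality, it remains to prove that
$$
\int\|G_t\|_F^2\operatorname{tr}S_\Phi\le V_\Phi\operatorname{tr}\Sigma_x\qquad(1\le t\le\infty). \tag{7}
$$

The bound $D_\Phi\operatorname{tr}\Sigma_x$ follows from (6) and Parseval's identity. For the other bound, let $t_1$ be the first time at which $\|A_{\mathsf{cl}}^{t_1}\|\le1/2$. Then $t_1\le2\mathcal J(A_{\mathsf{cl}})$, and at every frequency
$$
\|G_t\|_F^2\le\Big(2\sum_{j\le t_1}\|g_j\|_F\Big)^2\le8\mathcal J(A_{\mathsf{cl}})\operatorname{tr}\Sigma_x.
$$
Since $\int\operatorname{tr}S_\Phi=d$, this proves (7). ∎

*Proof of Theorem 3.1.* Summing over the $N$ samples, put
$$
\Xi=\frac1{N\sigma_z}\sum zy^\top,\qquad\hat\Sigma=\frac1N\sum yy^\top,\qquad E=\hat\Sigma-I.
$$
Take $\mathcal G=\{\|E\|_F\le1/2\}$. On this event,
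$$
\Delta=\Xi\hat\Sigma^{-1}=\Xi-\Xi\hat\Sigma^{-1}E,\qquad
|a^*\Delta b|\le|a^*\Xi b|+2\|\Xi^*a\|\|Eb\|.
$$

Each $z[t]$ is independent of the current state and of the past. The entries of $\Xi$ are therefore centered and uncorrelated, with variance $1/N$. For unit vectors $a,b$,
$$
\mathbb E|a^*\Xi b|^2=1/N,\qquad\mathbb E\|\Xi^*a\|^2=d/N. \tag{8}
$$

For real unit vectors $c,b\in\mathbb R^d$, write $Yc=P_cg$ and $Yb=P_bg$, where $g$ is standard Gaussian. Then
$$
\operatorname{Var}(c^\top Y^\top Yb)\le2\|P_c^\top P_b\|_F^2=2\operatorname{tr}(P_cP_c^\top P_bP_b^\top).
$$
As $c$ runs through an orthonormal basis, the matrices $P_cP_c^\top$ sum to $\mathbb EYY^\top$. Also $\operatorname{tr}(P_bP_b^\top)=N$. Thus (4) gives $\mathbb E\|Eb\|^2\le2D_\Phi/N$. This extends to complex $b$ by separating real and imaginary parts.

Set $\gamma=\sqrt{2dD_\Phi/N}$, so that $\mathbb E\|E\|_F^2\le\gamma^2$. Fact A.1, with the Markov and Cauchy–Schwarz inequalities, gives
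$$
\mathbb P(\mathcal G^c)\le(2p\gamma)^p,\qquad s_r\le\frac{r-1+2(2r-1)^2\gamma}{\sqrt N}.
$$
The burn-in ensures $\gamma\le\varepsilon/(200p)$. Hence $\mathbb P(\mathcal G^c)\le N^{-3}$, $s_p\le2p/\sqrt N$ and $s_2\le(1+\varepsilon/100)/\sqrt N$. The burn-in also ensures the hypothesis of Lemma B.1 with $\eta=\varepsilon/10$. Since $V_\Phi\ge1$,
$$
\mathrm{TR}\le\Big(\frac{1+\varepsilon/100}{1-\varepsilon/10}\Big)^2\frac{V_\Phi}N+2N^{-3}\le(1+\varepsilon)\frac{V_\Phi}N.
$$

Given the training data, $e[t]$ is a centered Gaussian vector. Fact A.1 and Lemma B.1 therefore give
$$
\big\|\,\|e[t]\|\mathbf 1_{\mathcal G'}\big\|_p\le4p^{3/2}\sqrt{V_\Phi\operatorname{tr}(\Sigma_x)/N}.
$$
Markov's inequality and a union bound over $t\le T$ prove the last claim, with failure probability at most $Te^{-p}+2N^{-3}\le N^{-2}$. ∎

## C Data Guarantees with a Nearly Linear Burn-In

In this appendix $\Phi=I$ and $n_x\le\mathcal D\le N$, so $p\asymp\log N$. The use of a fresh batch for each correction in (1) follows the golfing scheme of Gross (2011). Separating the batches by gaps is the blocking method of Yu (1994).

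**Lemma C.1 (covariance concentration).** *Let the rows of $Y$ be $n\le N$ consecutive whitened states from the concatenated data. If $n\ge Cp^2\mathcal D$, then*
$$
X:=\big(\mathbb E\|Y^\top Y/n-I\|^p\big)^{1/p}\lesssim p\sqrt{\mathcal D/n}.
$$

*Proof.* Let $Y'$ be an independent copy of $Y$. The matrices $Y_\pm=(Y\pm Y')/\sqrt2$ are again independent copies, and
$$
Y^\top Y-Y'^\top Y'=Y_+^\top Y_-+Y_-^\top Y_+.
$$
By Jensen's inequality, $nX\le2(\mathbb E\|Z\|^p)^{1/p}$, where $Z=Y^\top Y'$.

Given $Y$, the matrix $Z$ is centered Gaussian. By (4), $\mathbb E[ZZ^\top\mid Y]\preceq\mathcal DY^\top Y$. For a real unit vector $b$,
$$
\mathbb E[\|Zb\|^2\mid Y]=\int\Pi\cdot b^\top S_Ib\le\max\Pi,
\qquad
\Pi(\omega)=\sum_{\text{segments}}\Big\|\sum_{t\in\text{segment}}y[t]e^{-\mathrm it\omega}\Big\|^2 .
$$
Here a segment consists of the rows from one trajectory.

Equation (4) gives $\mathbb E\Pi(\omega)\le n\mathcal D$. Since $\Pi(\omega)$ is the squared norm of a Gaussian vector, Fact A.1 gives $\|\Pi(\omega)\|_p\le2pn\mathcal D$. The function $\Pi$ is a trigonometric polynomial of degree less than $n$. By Bernstein's inequality $\max|\Pi'|\le n\max\Pi$, its maximum is at most twice its maximum over $7n$ equally spaced points. Hence
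$$
\|\max\Pi\|_p\le4(7n)^{1/p}pn\mathcal D\lesssim pn\mathcal D.
$$

Fact A.2 now gives $X\lesssim p\sqrt{\mathcal D/n}\sqrt{1+X}$. As $X$ is finite, the assumption on $n$ implies the claim. ∎

*Proof of Theorem 3.2.* **Reduction to independent blocks.** By Lemma A.1 and the burn-in,
$$
\|\tilde A^{N_b}\|\le2^{-\lfloor N_b/(4\mathcal D)\rfloor}\le N^{-5}.
$$
If a trajectory boundary separates a block from all earlier blocks, it is independent of them. Otherwise, the Markov property bounds their mutual information by that between two states $N_b$ steps apart, which is
$$
-\tfrac12\log\det\big(I-\tilde A^{N_b}(\tilde A^{N_b})^\top\big)\le n_xN^{-10}.
$$
By the chain rule and Pinsker's inequality, the joint law of the blocks is within $N^{-3}$ in total variation of the product of their laws. The loss lies in $[0,1]$, so we may treat the blocks as independent at an additive cost of $N^{-3}$.

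**Directional error.** Define $\Xi_j$ and $\hat\Sigma_j$ on block $I_j$ as in Appendix B. Put $P=\hat\Sigma_0^{-1}$ and $\Theta_j=I-\hat\Sigma_jP$. Recursion (1) becomes $\Delta_j=\Delta_{j-1}\Theta_j+\Xi_jP$. Since $\Theta_0=0$,
$$
\Delta_Lb=\sum_{j=0}^L\Xi_jb_j,\qquad b_j=P\Theta_{j+1}\cdots\Theta_Lb .
$$

Let $\mathcal G$ be the event that $\|\hat\Sigma_j-I\|\le0.01/\sqrt L$ for every $j$. Every block has at least $N/(8L)$ samples. Lemma C.1, Markov's inequality and the burn-in give $\mathbb P(\mathcal G^c)\le(L+1)e^{-p}\le N^{-3}$. On $\mathcal G$, for unit $b$,
$$
\|b_j\|\le1.02\,\gamma^{L-j},\qquad\gamma=0.03/\sqrt L. \tag{9}
$$

For $j\ge1$, the vector $b_j$ is independent of $\Xi_j$. We bound $\mathbf 1_{\mathcal G}$ by the indicator of (9) for that $j$, condition on $b_j$, and apply the first identity in (8) with Fact A.1. For $j=0$ we use the second identity in (8). Since $|I_L|\ge N/2$ and $\sqrt{n_x}\gamma^{L-1}\le1$,
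$$
s_r\le1.02(r-1)\Big[\sqrt{\tfrac2N}+\sqrt{\tfrac{8L}N}\Big(\frac\gamma{1-\gamma}+\sqrt{n_x}\gamma^L\Big)\Big]\le\frac{2(r-1)}{\sqrt N}.
$$

The burn-in allows us to apply Lemma B.1 with $\eta=1/20$. Stability then fails with probability at most $3N^{-3}\le N^{-2}$, and
$$
\mathrm{TR}\le\frac{4\mathcal D}{0.95^2N}+3N^{-3}\le\frac{5\mathcal D}N.\qquad∎
$$

## D Lower Bounds for Informed Learners

### D.1 A Family with Fixed Poles

A small change in a feedback gain can move a repeated pole a long way. To remain in $\mathcal C(\rho,J)$, we place the unknown weights in a feedforward path between Laguerre networks (Wahlberg, 1991).

Fix $r\in[0,\rho]$ and let $\nu=(1+r)/(1-r)$. Let $\Lambda_m\in\mathbb R^{m\times m}$ be lower triangular, with diagonal entries $r$ and entries $(1-r^2)(-r)^{i-j-1}$ for $i>j$. Let $b_m$ have entries $\sqrt{1-r^2}(-r)^{i-1}$, and let $\phi_m=m^{-1/2}(1,\dots,1)^\top$.

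By forward substitution, $\ell_m(\omega)=(e^{\mathrm i\omega}I-\Lambda_m)^{-1}b_m$ has entries
$$
(\ell_m)_j=\frac{\sqrt{1-r^2}}{e^{\mathrm i\omega}-r}\,e^{-\mathrm i(j-1)\vartheta},\qquad\text{where}\quad
e^{\mathrm i\vartheta}=\frac{e^{\mathrm i\omega}-r}{1-re^{\mathrm i\omega}}.
$$
The map $\omega\mapsto\vartheta$ is a bijection of the circle, and
$$
|(\ell_m)_j|^2=\frac{d\vartheta}{d\omega}=\frac{1+r^2+2r\cos\vartheta}{1-r^2}\in\big[\nu\cos^2(\vartheta/2),\ \nu\big]. \tag{10}
$$
Changing variables shows that $\int\ell_m\ell_m^*=I$. Thus the controllability Gramian is the identity, and $\Lambda_m\Lambda_m^\top+b_mb_m^\top=I$.

Put $\psi_m=|\phi_m^\top\ell_m|^2$. Then $\int\psi_m=1$ and $\psi_m\le\|\ell_m\|^2\le m\nu$.

**Lemma D.1 (spectral overlap).** *For $1\le q\le m$,*
$$
\int\psi_m\psi_q\ge\nu\Big(q-\frac{2q^2+1}{6m}\Big)\ge\frac{q\nu}2.
$$
*For $r=0$, the integral equals $q-(q^2-1)/(3m)$.*

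*Proof.* We have $\psi_m=(d\vartheta/d\omega)\,\mathsf F_m(\vartheta)$, where $\mathsf F_m$ is the Fejér kernel
$$
\mathsf F_m(\vartheta)=\frac{\sin^2(m\vartheta/2)}{m\sin^2(\vartheta/2)}=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)e^{\mathrm ij\vartheta}.
$$
Averaging over $\vartheta$ gives
$$
\int\mathsf F_m\mathsf F_q=\sum_{|j|<q}\Big(1-\frac{|j|}m\Big)\Big(1-\frac{|j|}q\Big)=q-\frac{q^2-1}{3m},
$$
$$
\int\sin^2(\vartheta/2)\,\mathsf F_m\mathsf F_q=\int\frac{1-\cos m\vartheta}{2m}\,\mathsf F_q=\frac1{2m}.
$$
Changing variables in $\int\psi_m\psi_q$ absorbs one factor $d\vartheta/d\omega$. The other is bounded below by (10), and equals one if $r=0$. ∎

Choose integers $1\le q\le m$ with $kq+m\le n_x$. The plant has $k$ disturbance chains and one input chain:
$$
\xi_j[t+1]=\Lambda_q\xi_j[t]+b_qw_j[t]\quad(1\le j\le k),\qquad
v[t+1]=\Lambda_mv[t]+b_mu_1[t].
$$
The $w_j$ are independent standard white noises. The features are $y_j=\phi_q^\top\xi_j$. The expert plays $u_1=\theta^\top y+z_1$, with $\sigma_z=1$ and $\theta\in[-\alpha,\alpha]^k$. Any other inputs have zero gain and no effect on the plant.

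For positive definite matrices $Q$ and $R$, the state is $x=(Qv,R\xi_1,\dots,R\xi_k)$, padded to dimension $n_x$ by coordinates with zero dynamics. We add independent process noise $\mathcal N(0,\epsilon I)$ so that $\Sigma_w\succ0$.

The matrices $A,B,\Sigma_w,\Phi_\star$ do not depend on $\theta$. The closed loop $A_\theta$ is block triangular, and all its eigenvalues lie in $\{r,0\}$. Define
$$
\mu=\int\|Q\ell_m\|^2\psi_q,\qquad
\mathcal I=\frac{k\mu}{\operatorname{tr}Q^2},\qquad
\varsigma=\frac{k\operatorname{tr}R^2}{\operatorname{tr}Q^2}.
$$
Since $\int\|Q\ell_m\|^2=\operatorname{tr}Q^2$, we have $\mathcal I\le kq\nu\le D$.

**Lemma D.2 (reduction to estimation).** *If $\alpha^2\mathcal I\le1/4$, every informed learner satisfies*
$$
\liminf_{\epsilon\to0}\ \sup_\theta\mathrm{TR}\ge
\frac{\mathcal I}{(1+\alpha^2\mathcal I+\varsigma)(N+2N_2m\nu+\pi^2/\alpha^2)}.
$$
*If it sees the target data only through $(y,u)$, then $N_2$ may be replaced by $1$.*

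*Proof.* **Extracting an estimator.** Fix $t$. By the feedforward structure,
$$
x_\star[t]=A_\theta^tx[0]+\chi_0+\sum_{j=1}^k\theta_j\chi_j,
$$
where the $\chi_j$ are linear functions of the test noise and do not depend on $\theta$. For $j\ge1$, $\chi_j$ involves only the noise entering the $j$th disturbance chain. Hence $\chi_1,\dots,\chi_k$ are centered and orthogonal in $L^2$ of the test noise. Their common squared norm $\mu_t$ tends to $\mu$ as $t\to\infty$ and then $\epsilon\to0$.

Given the training data and $x[0]$, the learner's state $\hat x[t]$ is a function of the test noise. This function does not otherwise depend on $\theta$. Define $\hat\theta_j$ by clipping $\langle\hat x[t]-\chi_0,\chi_j\rangle/\mu_t$ to $[-\alpha,\alpha]$, and set it to zero if $\hat x[t]$ is not square integrable. Bessel's inequality gives
$$
\mathbb E\big[\|\hat x[t]-x_\star[t]\|^2\mid\text{training data},x[0]\big]\ge\mu_t\|\hat\theta-\theta\|^2 .
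$$

Let $\bar S=\max_\theta\operatorname{tr}\Sigma_x$. As $\epsilon\to0$,
$$
\bar S\to\operatorname{tr}Q^2+k\alpha^2\mu+k\operatorname{tr}R^2=(1+\alpha^2\mathcal I+\varsigma)\operatorname{tr}Q^2.
$$
We have $\|\hat\theta-\theta\|^2\le4k\alpha^2$. For small $\epsilon$ and large $t$, it follows that $\mu_t\|\hat\theta-\theta\|^2/\bar S\le1$. The lower bound therefore survives truncation:
$$
\mathrm{TR}\ge\frac{\mu_t}{\bar S}\,\mathbb E\|\hat\theta-\theta\|^2. \tag{11}
$$

**Bounding the information.** Reveal to the estimator the entire paths of the disturbance chains, including their infinite pasts, for the $N_2$ training trajectories and the test trajectory. Also reveal the process noise at nonnegative times, the padding coordinates and the unused inputs. The law of these variables does not depend on $\theta$. Given them, the remaining observations are of two kinds:

- The $N$ inputs $u_1=y^\top\theta+z_1$.
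- The $N_2+1$ initial states $v[0]=\mathsf X\theta+\text{noise}$, where $\mathsf X=\sum_{i\ge0}\Lambda_m^ib_m\,y[-1-i]^\top$. This noise has covariance at least $I$, the contribution of past actuator noise.

These form a Gaussian linear model with independent noises. By (10), each column of $\mathsf X$ has expected squared norm at most $m\nu\,\mathbb Ey_1^2$. The Fisher information for each $\theta_j$ is therefore at most
$$
\big(N+(N_2+1)m\nu\big)\mathbb Ey_1^2,
$$
and $\mathbb Ey_1^2\to1$ as $\epsilon\to0$. If the learner sees only $(y,u)$, the $N_2$ training initial states drop out.

Give the coordinates of $\theta$ independent priors as in Fact A.3, and apply that fact to each coordinate with the others revealed. Substitute into (11), let $t\to\infty$, and then let $\epsilon\to0$. ∎

### D.2 Proof of Theorem 3.3

**Part (a).** Take $r=\rho$, $Q^2=\phi_m\phi_m^\top+\delta I$ and $R=\delta I$. As $\delta\to0$, we have $\varsigma\to0$ and $\mathcal I\to\mathcal I_0:=k\int\psi_m\psi_q$. Choose
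$$
\beta=(3k+1)^{-1/2},\qquad q=\lfloor(1-\beta)n_x/k\rfloor,\qquad m=n_x-kq\ge\beta n_x .
$$
Since $1/(k+1)\le\beta\le1/2$ and $n_x\ge2k$, we have $1\le q\le m$ and $kq\ge n_x/4$. Lemma D.1 gives $\mathcal I_0\ge D/8$. It also gives
$$
\frac{\mathcal I_0}\nu\ge(1-\beta)n_x-\frac{(1-\beta)^2n_x}{3k\beta}-2k=c_kn_x-2k .
$$

Let $\bar N=N+2N_2D$, which is at least $N+2N_2m\nu$. Choose $\alpha$ so that $\alpha^2\mathcal I=a:=\min\{1/4,\pi\sqrt{\mathcal I/\bar N}\}$. Then
$$
(1+a)\Big(\bar N+\frac{\pi^2\mathcal I}a\Big)\le\bar N+2\pi\sqrt{\bar N\mathcal I}+5\pi^2\mathcal I\le\big(\sqrt{\bar N}+8\sqrt D\big)^2 .
$$
Apply Lemma D.2 and let $\delta\to0$.

**Part (b).** We now choose coordinates that keep $\mathcal J(A_\theta)$ small. Take $q=m$, drop the subscript $m$, and put $\tau=m\nu=\mathcal D(\Lambda)$. Set
$$
W=\sum_{j\ge0}(\Lambda^j)^\top\phi\phi^\top\Lambda^j,\qquad
Q=(W+I)^{1/2},\qquad R=Q/\sqrt k,\qquad\alpha^2=\frac1{32k^2\tau}.
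$$
Then $\varsigma=1$ and $\alpha^2\mathcal I\le1/32$. Lemma A.1, applied to $\Lambda^\top$, gives $\operatorname{tr}W\le\tau$. Hence $\operatorname{tr}Q^2\le2\tau$.

*Size of $\mathcal I$.* Let $f_j=\phi^\top\Lambda^j\ell$. Its impulse response is that of $f_0$ with the first $j$ terms removed, and the response of $f_0$ has unit energy. By Cauchy–Schwarz, $|f_0|\le|f_j|+\sqrt j$. Lemma D.1 and the triangle inequality in $L^2(\psi)$ give
$$
\Big(\int|f_j|^2\psi\Big)^{1/2}\ge\sqrt{\tau/2}-\sqrt j\ge\sqrt{\tau/8}\qquad(0\le j\le\tau/8).
$$
Since $\|Q\ell\|^2\ge\sum_j|f_j|^2$, we get $\mu\ge\tau^2/64$ and $\mathcal I\ge k\tau/128$.

*Size of $\mathcal J(A_\theta)$.* We have $\Lambda^\top Q^2\Lambda\preceq Q^2$. So $A$ is block diagonal, and each block is either zero or the contraction $Q\Lambda Q^{-1}$. By Lemma A.1, $\|A^t\|\le1$ for all $t$, and $\|A^{t_0}\|\le1/2$ for $t_0=\lfloor4\tau\rfloor$.

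The only nonzero block of $(A_\theta^t-A^t)x$ is $Q\sum_{i<t}\Lambda^{t-1-i}b\,h_i$, where $h_i=\sum_j\theta_j\phi^\top\Lambda^i\xi_j$. Moreover,
$$
\sum_ih_i^2\le\|\theta\|^2\sum_j\xi_j^\top W\xi_j\le k\|\theta\|^2\|x\|^2 .
$$
The controllability Gramian is the identity, so
$$
\|A_\theta^t-A^t\|\le\|Q\|\sqrt k\,\|\theta\|\le\sqrt{2\tau}\,k\alpha=\tfrac14 .
$$
Thus $\|A_\theta^t\|\le5/4$ for all $t$, and $\|A_\theta^{t_0}\|\le3/4$. It follows that $\mathcal J(A_\theta)\le5t_0\le20\tau$.

*Choice of $m$ and $r$.* Let
$$
m_0=\Big\lfloor\frac{n_x}{k+1}\Big\rfloor\ge\frac{n_x}{4k},\qquad
\tau_0=\min\Big\{\frac J{20},\ m_0\frac{1+\rho}{1-\rho}\Big\}\ge1 .
$$
If $\tau_0\ge m_0$, take $m=m_0$ and choose $r\le\rho$ so that $\tau=\tau_0$. Otherwise take $m=\lfloor\tau_0\rfloor$ and $r=0$. In both cases $\tau_0/2\le\tau\le\tau_0$. The family therefore lies in $\mathcal C(\rho,J)$, and $V/40\le k\tau\le V$. Lemma D.2 gives
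$$
\mathfrak M_{\mathrm{pre}}(\rho,J)\ge\frac{k\tau}{384\,(N+2N_2\tau+32\pi^2k^2\tau)}\gtrsim\frac V{N+N_2V/k+kV}.
$$

**Source tasks.** In either family, let the $H\ge k$ source experts cycle through the weight vectors $2k\alpha e_1,\dots,2k\alpha e_k$. They are stabilizing, because the poles do not depend on the weights. Their stacked weight matrix $\mathbf F$ satisfies
$$
\|F_\star\mathbf F^\dagger\|^2\le\frac{k\alpha^2}{4k^2\alpha^2\lfloor H/k\rfloor}\le\frac1H,
$$
which is the diversity condition of Zhang et al. (2022). Give each source task the process noise covariance $\bar SI$. Its state covariance then dominates $\Sigma_x$ for every $\theta$, so the coverage constant is at least one.

The law of the source data does not depend on $\theta$. An informed learner could simulate these data, so the lower bounds are unchanged. The claim about learners that see only $(\Phi_\star x,u)$ follows from the last sentence of Lemma D.2. ∎

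For Remark 3.1, take $k=1$, $r=0$ and $\tau=m=\lfloor n_x/2\rfloor$ in part (b). Then $\|B\|^2=b^\top Q^2b=2$. The stated orders follow from $\operatorname{tr}Q^2\le2\tau$, $\mathcal J(A_\theta)\le20\tau$ and
$$
\tau^2/64\le\mu\le\min\{\tau\operatorname{tr}Q^2,\ \mathcal J(A_\theta)^2\|B\|^2\}.
$$

### D.3 Proof of Corollary 3.1

The upper bounds follow from Theorem 3.1 with $\varepsilon=1$, applied to $\Phi=I$ and $\Phi=\Phi_\star$. The assumptions give $N_2V/k\le N$ and $kV\le N$, so Theorem 3.3(b) yields $\mathfrak M_{\mathrm{pre}}\gtrsim V/N$.

For direct learners, use the family of part (b) with $k'=\lfloor n_x/2\rfloor$ in place of $k$. Every gain in this family has rank at most one, so it factors through some rank-$k$ representation. That representation depends on $\theta$, but a direct learner does not see it. The family therefore belongs to the class defined with dimension $k$.

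Since $J\ge1/(1-\rho)$, we have $V':=\min\{k'J,D\}\ge D/6$. Also $V'/k'\le V/k\le T$ and $k'V'\le N$. The bound of part (b) now gives $\mathfrak M_{\mathrm{dir}}\gtrsim D/N$. ∎
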